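# Convergence of multi-agent systems from a tight cluster towards prescribed lattice patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attraction/repulsion virtual forces are known to stabilize triangular lattices locally, that is, when the swarm starts close to the pattern it has to form. Here, we show that short-range virtual forces can also select and build the pattern. We consider identical first-order agents without labels, memory or clock, at least seven in the plane and at least $\max\{7,d+2\}$ in dimension $d\ge2$. They are released at random in a ball whose radius tends to zero. First, we prescribe a rigid lattice configuration for each of finitely many swarm sizes. We construct one bounded attraction/repulsion law, with nearest-neighbor range, under which the swarm converges to the configuration prescribed for its size with probability tending to one. Second, we allow a purely repulsive force that is unbounded at the edge of its range. Then a single law serves all these sizes at once, with no upper bound: with probability tending to one, the swarm stops within a prescribed positive tolerance of a prescribed connected packing. Both results are existence theorems, and give no estimate of the radius of the initial cluster.

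## I. Introduction

A swarm that has to monitor a region or carry a load must often arrange itself on a regular lattice, a task known as *geometric pattern formation*. The simplest distributed strategy relies on *virtual forces*, whereby each agent is pushed or pulled by its neighbors according to one function of their distance. In the deployment scenario of [2], the agents are released together and spread under their mutual repulsion. Simulations typically produce a lattice with defects, whose outline is not chosen by the designer.

The available proofs say little about this process. For attraction/repulsion forces, cohesion is proved in [3], and convergence to $\alpha$-lattices is studied in [4]. Giusti, Coraggio and di Bernardo [1] prove local asymptotic stability of rigid triangular configurations; see [5] for the analogous result on a fixed graph. The global result in [6] uses a geometric rule instead of pair forces. In statistical mechanics, pair potentials are designed to have a prescribed ground state [7], [8]. Cohn and Kumar [8] ask how large its basin of attraction can be made, and report that they know no rigorous bounds. Ensembles of states, and of particle systems, can be steered by Lie bracket methods [9], [10], but with controls that vary in time.

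In this paper, we keep the model of [1] and prove that a swarm released from a sufficiently tight random cluster can be made to form a prescribed pattern with high probability. Compared with the works above, our results

1. require no resemblance between the initial and the final configuration;
2. use a time-invariant pair force with nearest-neighbor range, however large the pattern is;
3. give exact convergence with a bounded attraction/repulsion law, for any finite set of swarm sizes (Theorem 1);
4. give convergence up to a prescribed tolerance with one unbounded repulsive law, for all sizes at once (Theorem 2).

Throughout, the swarm has at least $\max\{7,d+2\}$ agents.

The proof has two parts. First, we find one trajectory that leads from a point to the pattern, by running backwards a rendezvous that preserves connectivity. The use of weights that blow up at the edge of the range comes from [11]. Second, we show that almost every initial shape can be steered onto this trajectory. While the cluster expands, it reads the interaction function at larger and larger distances, so its own size serves as a clock. This part uses the classical ideas that oscillations generate Lie brackets [12] and that the attainable vector fields can be saturated [13].

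## II. Mathematical preliminaries

Fix $d\ge2$ and let $n_0:=\max\{7,d+2\}$. A *configuration* of $n$ agents is $x=(x_1,\dots,x_n)\in(\mathbb R^d)^n$. The dynamics below preserve the center of the swarm, so we work in the space $\mathbb X_n$ where $\sum_ix_i=0$.

For a *pair* $e=\{i,j\}$, we write $r_e:=\|x_i-x_j\|$ and $\ell_e:=\log r_e$. The vector $L_ex$ has component $x_i-x_j$ at agent $i$, component $x_j-x_i$ at agent $j$, and zero elsewhere. Then
$$L_ex=r_e^2\nabla\ell_e,\qquad x\cdot L_ex=r_e^2,\qquad \sum_eL_ex=nx. \tag{1}$$
The *symmetries* are the orthogonal maps of $\mathbb R^d$ combined with relabelings of the agents. We denote by $\Gamma(x)$ the orbit of $x$. The words *invariant* and *equivariant* refer to the symmetries.

**Definition 1** (Shape)**.** The *shape* of a collision-free configuration $x$ is $x/\|x\|$, and $\Sigma_n$ is the set of shapes. The *spread* of $x$ is $\max_e\ell_e-\min_e\ell_e$.

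Fix a link length $R>0$ and a range $R_{\rm a}>R$. A *link* is a pair with $r_e\le R_{\rm a}$.

**Definition 2** (Rigid lattice configuration)**.** A configuration $X$ is a *rigid lattice configuration* if all its links have length $R$ and it is infinitesimally rigid. The latter means that every $u$ with $u\cdot L_eX=0$ for all links $e$ is an infinitesimal rigid motion.

For $d=2$ and $R_{\rm a}<\sqrt3R$, these are the triangular configurations of [1].

**Definition 3** (Connected packing)**.** A configuration is a *connected packing* if all its distances are at least $R$ and the pairs at distance $R$ form a connected graph.

Every rigid lattice configuration is a connected packing. So are the connected patches of the square and honeycomb lattices.

## III. Problem statement

Given an *interaction function* $f$, the agents move according to
$$\dot x_i=\sum_{j\ne i}f(\|x_i-x_j\|)\frac{x_i-x_j}{\|x_i-x_j\|},$$
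that is,
$$\dot x=\sum_e\omega_eL_ex,\qquad\omega_e=\frac{f(r_e)}{r_e}. \tag{2}$$
A *solution* is an absolutely continuous curve, with locally square-integrable velocity, that satisfies (2) almost everywhere. As in [15], at a jump of $f$ we let $r_e\omega_e$ take any finite value between the one-sided limits. Our conclusions hold for every solution.

**Assumption 1.** The function $f$ is such that:

- (a1) $f(R)=0$, and $f$ is $C^1$ near $R$ with $f'(R)<0$;
- (a2) $f>0$ on $]0,R[$ and $f<0$ on $]R,R_{\rm a}[$;
- (a3) $f$ is continuous on $[0,R_{\rm a}]$;
- (a4) $f=0$ on $]R_{\rm a},\infty[$.

This is the class considered in [1], with two differences. We require $f'(R)<0$, and we allow $f(0)=0$.

**Definition 4** (Tight releases)**.** A property of solutions holds *for almost all tight releases of $n$ agents* if there is an open set $\Omega_n\subset\Sigma_n$ of full measure such that, for each $q\in\Omega_n$ and all sufficiently small $\delta>0$, every solution starting from $\delta q$ has the property.

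Suppose the initial positions are $\delta\xi$, where $\xi$ is a random vector with a density. Then such a property has probability tending to one as $\delta\to0$. This covers agents drawn independently and uniformly from a ball of radius $\delta$.

## IV. Convergence to a prescribed configuration

We can now state the two main results.

**Theorem 1.** *Let $f_0$ satisfy Assumption 1. Let $I$ be a finite set of integers $n\ge n_0$ and, for each $n\in I$, let $X_n$ be a rigid lattice configuration of $n$ agents. Then there is an $f$ satisfying Assumption 1, equal to $f_0$ on $[\rho,\infty[$ for some $\rho<R$, with the following property. For every $n\in I$ and almost all tight releases of $n$ agents, the swarm converges to a point of $\Gamma(X_n)$.*

**Theorem 2.** *For every $n\ge n_0$, let $X_n$ be a connected packing of $n$ agents and let $\epsilon_n>0$. Then there is a single $f$, smooth and positive on $]0,R[$, equal to $z/\sqrt{R^2-z^2}$ on $[R/2,R[$ and zero beyond $R$, with the following property. For every $n\ge n_0$ and almost all tight releases of $n$ agents, the swarm stops in finite time within distance $\epsilon_n$ of $\Gamma(X_n)$.*

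**Remark 1.** Some restriction on the initial condition is unavoidable. Under Assumption 1, every rigid lattice configuration is locally stable, so a prescribed one cannot attract almost all connected swarms. An exceptional set of shapes is also needed in general, because the smooth initial phase preserves any symmetry of the cluster.

We call a solution *successful* if it satisfies the conclusion of the theorem under consideration. The proofs rest on two propositions, which need the following definitions.

**Definition 5** (Gate)**.** We say that $f$ is *linear below $a$* if $f(z)=cz$ on $[0,a]$ for some $c>0$. In that case, $U\subset\Sigma_n$ is a *gate of height $a$* if every solution starting with shape in $U$ and diameter at most $a$

- is successful, and
- never has a distance smaller than its smallest initial distance.

An *open gate* is a gate that is nonempty, open and invariant.

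While all distances are in the linear range, the swarm undergoes a pure dilation, by (1). Hence:

(★) Let $B$ be an open ball of configurations whose distances lie in the linear range. Suppose every solution from $B$ is successful and keeps all its distances above some $a>0$. Then the shapes of $B$ and their symmetric images form an open gate of height $a$.

**Definition 6** (Variant)**.** Let $f_*$ be linear below $a$. A *variant* of $f_*$ agrees with it on $[a',\infty[$ for some $a'<a$, and on $]0,a]$ is smooth and positive with $\frac12\le zf'(z)/f(z)\le\frac32$.

In particular, a variant tends to $0$ as $z\to0$.

**Definition 7** (Barrier weight)**.** A *barrier weight of range $\rho$* is a function $\phi$ that is smooth and positive on $[0,\rho[$, constant near $0$, equal to $(\rho^2-z^2)^{-1/2}$ on $[\rho/2,\rho[$, and zero on $[\rho,\infty[$.

**Proposition 1** (Unfolding)**.** *Let $\phi$ be a barrier weight of range $\rho$. Let $\mathcal W\subset\mathbb X_n$ be a nonempty open set of collision-free configurations, in each of which the pairs closer than $\rho$ form a connected graph. Then there are $\gamma,a>0$ and a configuration $x^\circ$, with all distances in the interval where $\phi$ is constant, such that the following holds.*

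*Let $\tilde\phi$ be $\phi$ itself, or a smooth nonnegative function that differs from $\phi$ only on $]\rho-\gamma,\rho[$. Then, for $f(z)=z\tilde\phi(z)$, every solution starting close enough to $x^\circ$ enters $\mathcal W$, and until then all its distances exceed $a$.*

**Proposition 2** (Steering)**.** *Let $f_*$ be linear near $0$, and let $I$ be a set of integers $n\ge n_0$. Assume that either*

1. *$I$ is finite and $f_*$ has an open gate for every $n\in I$, or*
2. *every variant of $f_*$ that is linear near $0$ has an open gate for every $n\in I$.*

*Then there is a variant of $f_*$ under which, for every $n\in I$, almost all tight releases of $n$ agents are successful.*

Proposition 2 is proved in Section V.

### A. Proof of Proposition 1

*Step 1 (Links are never lost in reversed time).* Let $\mathcal E$ be a connected graph on the agents. On the set where $r_e<\rho$ for all $e\in\mathcal E$, consider the smooth system
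$$\dot x=-\sum_{e\in\mathcal E}\phi(r_e)L_ex. \tag{3}$$
We claim that its solutions exist for all $t\ge0$.

Suppose that one ends at $t^*<\infty$. System (3) is the gradient flow of the bounded function $\sum_{e\in\mathcal E}\int_0^{r_e}z\phi(z)\,dz$. Hence $\int\|\dot x\|^2dt<\infty$, and $x(t)$ has a limit at $t^*$. The set $\mathcal S$ of pairs of $\mathcal E$ whose length tends to $\rho$ is nonempty. Put
$$u:=\sum_{e\in\mathcal S}\phi(r_e)L_ex,\qquad P:=\sum_{e\in\mathcal S}\sqrt{\rho^2-r_e^2}.$$
Near $t^*$, the other terms of (3) are bounded, so $\dot P=-u\cdot\dot x\ge\|u\|^2-C\|u\|$. By (1),
$$\|u\|\|x\|\ge\sum_{e\in\mathcal S}\phi(r_e)r_e^2\to\infty.$$
Thus $P$ is positive and eventually increasing, which contradicts $P\to0$. This proves the claim.

Since $\inf_{[0,\rho[}\phi>0$ and $\mathcal E$ is connected, (1) also shows that $x(t)\to0$.

*Step 2 (Crossing the edge of the range).* Call a configuration a *regular crossing* if exactly one pair $e$ has $r_e=\rho$ and $L_ex\cdot F>0$, where $F:=\sum_{e'\ne e}\omega_{e'}L_{e'}x$.

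Near a regular crossing, $F$ is smooth, and $\zeta:=r_e^2$ is strictly increasing along (2), whatever $\omega_e\ge0$ is. Taking $\zeta$ as the independent variable, we get
$$\frac{dx}{d\zeta}=\frac{F+\omega_e(\zeta)L_ex}{2L_ex\cdot\big(F+\omega_e(\zeta)L_ex\big)}. \tag{4}$$
The right-hand side is bounded and Lipschitz in $x$, uniformly in $\omega_e\in[0,\infty]$. Therefore, solutions pass the crossing in a unique way, in both directions of time. The passage between two nearby level sets of $\zeta$ is a local homeomorphism. It changes by $O(\gamma)$ if $\omega_e$ is modified on an interval of length $\gamma$.

*Step 3 (Induction on the links).* Let $\mathcal C_{\mathcal E}$ be the open set where $r_e<\rho$ for $e\in\mathcal E$ and $r_e>\rho$ otherwise. Suppose that, for a connected $\mathcal E$, every point of a nonempty open subset of $\mathcal C_{\mathcal E}$ leads to $\mathcal W$ under (2), without collisions and through finitely many regular crossings. This is true initially for an open subset of $\mathcal W$.

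The collision set and the sets $\{r_e=r_{e'}=\rho\}$, $e\ne e'$, have codimension at least two. So almost every solution of (3) avoids them. By Sard's theorem, applied to the flow issuing from the hypersurfaces $\{r_e=\rho\}$, almost every solution is also transversal to these hypersurfaces.

If $\mathcal E$ is not complete, such a solution must meet one of them, since it tends to $0$. The first meeting is a regular crossing, for some $e\notin\mathcal E$. By Step 2, the nearby solutions continue, still in reversed time, onto an open subset of $\mathcal C_{\mathcal E\cup\{e\}}$. This reproduces the induction hypothesis.

When $\mathcal E$ is complete, we follow a collision-free solution of (3) until all distances are in the interval where $\phi$ is constant, and call that point $x^\circ$. The solution of (2) from $x^\circ$ reaches $\mathcal W$ through finitely many regular crossings. Continuous dependence between the crossings, and Step 2 at each of them, give the statement. ∎

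### B. Proof of Theorem 1

We first replace $f_0$ on $[0,R/2]$ by the linear function with the same value at $R/2$. Let $F_0$ be the corresponding right-hand side of (2), which is bounded.

*Step 1 (A trapping neighborhood).* The field $F_0$ vanishes on the compact manifold $\Gamma(X_n)$ and is $C^1$ near it. Its Jacobian at $\bar x\in\Gamma(X_n)$ is
$$\frac{f_0'(R)}{R^2}\sum_{\text{links }e}(L_e\bar x)(L_e\bar x)^{\mathsf T}.$$
By rigidity, this matrix is negative definite on the normal space of $\Gamma(X_n)$.

Let $\mathcal N_n$ be the open $\sigma$-neighborhood of $\Gamma(X_n)$, and let $\bar x$ denote the point of $\Gamma(X_n)$ closest to $x$. For small $\sigma$ and all $n\in I$, the distances in $\mathcal N_n$ exceed $R/2$, and
$$(x-\bar x)\cdot F_0(x)\le-c\|x-\bar x\|^2\quad\text{on }\mathcal N_n,\qquad c>0. \tag{5}$$

Set $\rho:=\sqrt{R^2-2\sigma^2}$. Let $x\in\mathcal N_n$ and let $e=\{i,j\}$ have $r_e\le\rho$. With $z=x_i-x_j$ and $\bar z=\bar x_i-\bar x_j$,
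$$2(x-\bar x)\cdot L_ex=\|z\|^2-\|\bar z\|^2+\|z-\bar z\|^2\le\rho^2-R^2+2\sigma^2=0.$$
So (5) remains true if we add to $f_0$ any smooth repulsion supported in $[0,\rho]$. For any such law, a solution entering $\mathcal N_n$ stays there and approaches $\Gamma(X_n)$ exponentially. Its velocity then decays exponentially too, so it is successful.

*Step 2 (Reaching the neighborhood).* Let $\lambda_n:=1-\sigma/(2\|X_n\|)$. Then $\lambda_nX_n\in\mathcal N_n$ and, for small $\sigma$, $\lambda_nR<\rho$. Hence Proposition 1 applies to a small neighborhood $\mathcal W_n\subset\mathcal N_n$ of $\lambda_nX_n$.

We use the same barrier weight of range $\rho$ for all $n\in I$. As $I$ is finite, one smooth $\tilde\phi$ works for all of them. Put
$$f_*(z):=f_0(z)+\kappa z\tilde\phi(z).$$
After rescaling time by $\kappa$, system (2) is the globally Lipschitz system with weight $\tilde\phi$, perturbed by $F_0/\kappa$. By Grönwall's inequality, for large $\kappa$, every solution starting near the point $x^\circ$ of Proposition 1 enters $\mathcal W_n$, with its distances bounded away from zero.

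*Step 3 (Conclusion).* By Step 1 and (★), $f_*$ has an open gate for every $n\in I$. Case 1 of Proposition 2 provides $f$. Both $f_*$ and its variants satisfy Assumption 1 and agree with $f_0$ on $[\rho,\infty[$. ∎

### C. Proof of Theorem 2

Let $f_*(z)=z\phi(z)$, where $\phi$ is a barrier weight of range $R$. Every variant that is linear near $0$ has the same form. By case 2 of Proposition 2, it suffices to find an open gate for any such law and any $n\ge n_0$. We may assume $\epsilon_n\le R/4$.

*Step 1 (Stopping near the pattern).* Consider a solution while it is within $\epsilon_n$ of $X_n$, so that all its distances exceed $R/2$. Let
$$E(x):=\sum_e\sqrt{(R^2-r_e^2)_+}.$$
By (1), $\sum_e\omega_er_e^2\le\|x\|\|\dot x\|$, so the weights $\omega_e$ are locally square-integrable.

Each term of $E$ is continuous in time. Where it is positive, it has the locally integrable derivative $-\omega_eL_ex\cdot\dot x$. Moreover, $L_ex\cdot\dot x=0$ at almost every time at which $r_e=R$. Hence $E$ is absolutely continuous along the solution, and $\dot E=-\|\dot x\|^2$.

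If $E>0$, some pair has $\omega_e\ge1/R$, and therefore
$$\|\dot x\|\ge c:=\frac{R}{4(\|X_n\|+R)}.$$
It follows that the solution stops within time $E(x(0))/c^2$, after a path of length at most $E(x(0))/c$. So it is successful whenever
$$\|x(0)-X_n\|+E(x(0))/c<\epsilon_n. \tag{6}$$

At least one solution exists from each such point. Indeed, the bounded weights $\min\{\phi,m\}$ admit solutions [15], and these obey the same estimates for large $m$. Along a subsequence, they converge uniformly, with weights converging weakly in $L^2$, to a solution of (2).

*Step 2 (Conclusion).* For $\lambda<1$ close to $1$, inequality (6) holds on a neighborhood $\mathcal W$ of $\lambda X_n$, in which the pairs closer than $R$ form a connected graph. Proposition 1 and (★) give the open gate. ∎

## V. Steering the shape of an expanding swarm

In this section we prove Proposition 2. Until Section V-D, we fix finitely many sizes $n\ge n_0$ and let $\Sigma$ be the disjoint union of the corresponding $\Sigma_n$. We denote by $\Pi$ the orthogonal projection onto the tangent space of $\Sigma$, and by $e^{tY}$ the flow of a vector field $Y$.

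### A. Blocks

**Definition 8** (Block)**.** A *block* is a smooth function $g:\mathbb R\to\,]0,\infty[$ with $|g'|\le g/2$, which is constant on each side of a compact interval, called its *window*. It acts through $f(z)=zg(\log z)$, that is,
$$\dot x=\sum_eg(\ell_e)L_ex. \tag{7}$$

The Jacobian of $H(z):=g(\log\|z\|)z$ is symmetric, with eigenvalues $g$ and $g+g'$. Since
$$\dot x_i-\dot x_j=\sum_k\big[H(x_i-x_k)-H(x_j-x_k)\big],$$
every $\ell_e$ increases at a rate between $\frac n2\min g$ and $\frac{3n}2\max g$.

Thus a swarm crosses the window exactly once, and its shape is constant before and after the crossing. The map from the incoming to the outgoing shape is an equivariant homeomorphism $\Phi_g$ of $\Sigma$. The same rate bounds show that the solutions whose shape lies in a compact set $K$ at some instant have uniformly bounded spread.

Translating $g$, or multiplying it by a constant, does not change the curves traced by the shapes. Hence, given $K$, we can *concatenate* blocks $g_1,\dots,g_m$ into one block. We match their constant values and place their windows, in increasing order, further apart than the spreads involved. The solutions above then cross the windows one at a time, and $\Phi_g=\Phi_{g_m}\circ\dots\circ\Phi_{g_1}$ on $K$.

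We call $g$ *$\eta$-idle on $K$* if every solution of (7) with shape $q\in K$ at some instant has its shape within $\eta$ of $q$ at all later instants.

### B. Realizable vector fields

**Definition 9** (Realizable field)**.** Let $Y$ be a smooth equivariant vector field on an invariant open subset of $\Sigma$. It is *realizable* if, whenever its flow is defined on a compact set $K$ up to time $T>0$, and for every $\epsilon>0$, there is a block $g$ such that:

- (r1) $\|\Phi_g(q)-e^{TY}q\|\le\epsilon$ for all $q\in K$;
- (r2) a solution with shape $q\in K$ at some instant has, at all later instants, its shape within $\epsilon$ of $\{e^{tY}q:0\le t\le T\}$.

**Lemma 1.** *A field $Y$ is realizable if, for every compact $K$ in its domain, every $\eta>0$ and all small $h>0$, some block is $\eta$-idle on $K$ and satisfies*
$$\|\Phi_g(q)-q-hY(q)\|\le\eta h\quad\text{on }K.$$
*On a fixed domain, the fields $Y$ such that $Y$ and $-Y$ are realizable form a Lie algebra. This algebra contains every smooth field that is a locally uniform limit of its elements.*

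*Proof.* Apply the hypothesis on a compact neighborhood of the trajectories issuing from $K$, with $h=T/m$, and concatenate $m$ copies of the block. The usual error estimate for Euler's method shows that, after $k$ complete copies, the shape is within $C(\eta+h)$ of $e^{khY}q$, with $C$ independent of $\eta$ and $m$. An incomplete copy moves the shape by at most $\eta$. This gives (r1) and (r2).

The criterion is stable under locally uniform limits, and every realizable field satisfies it. For sums and brackets, we realize with accuracy $h^2$ each factor in
$$e^{hY'}e^{hY}=\mathrm{id}+h(Y+Y')+O(h^2),$$
$$e^{-\sqrt hY'}e^{-\sqrt hY}e^{\sqrt hY'}e^{\sqrt hY}=\mathrm{id}+h[Y,Y']+O(h^{3/2}),$$
and apply the criterion to the concatenation. ∎

**Lemma 2.** *The fields $\pm V$, where $V(q):=\frac1n\Pi\sum_e\ell_eL_eq$, are realizable on $\Sigma$. So is*
$$\frac1{n^2}\Pi\sum_{e,e'}\Big[c''(\ell_e-\ell_{e'})\,(\nabla\ell_e\cdot L_{e'}q)\,L_eq+c'(\ell_e-\ell_{e'})\,L_eL_{e'}q\Big] \tag{8}$$
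*whenever $c(z)=\int v(z+t)v(t)\,dt$ with $v\in C_c^\infty(\mathbb R)$.*

*Proof.* Take $g=1+\varepsilon u$, where $u$ is smooth, zero near $-\infty$ and constant near $+\infty$. Writing $x=e^{nt}y$ and renaming $nt$ as $t$, we turn (7) into
$$\dot y=\frac\varepsilon n\sum_eu(\ell_e(y)+t)L_ey.$$
For $y$ near a compact set $K$, the right-hand side is radial outside a fixed interval $[-t_0,t_0]$. Hence $g$ is $O(\varepsilon)$-idle on $K$, and $\Phi_g(q)$ is the shape of $y(t_0)$ when $y(-t_0)=q$.

If $u$ goes from $0$ to $\pm1$, then $\int_{-t_0}^{t_0}u(\ell+t)\,dt=\pm\ell+\text{const}$. By (1), the constant contributes a radial term. So $\Phi_g=\mathrm{id}\pm\varepsilon V+O(\varepsilon^2)$.

If $u=v'$, the term of order $\varepsilon$ in $y(t)$ is $\frac1n\sum_{e'}v(\ell_{e'}+t)L_{e'}q$, which vanishes at $t_0$. The term of order $\varepsilon^2$ in $y(t_0)$ is
$$\frac1{n^2}\sum_{e,e'}\int v(\ell_{e'}+t)\Big[v''(\ell_e+t)(\nabla\ell_e\cdot L_{e'}q)L_eq+v'(\ell_e+t)L_eL_{e'}q\Big]dt,$$
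and its projection is (8).

Lemma 1 applies, with $h=\varepsilon$ in the first case and $h=\varepsilon^2$ in the second. ∎

### C. All shape motions are realizable on generic shapes

A *hinge* $\tau=\{e,e'\}$ consists of two pairs with exactly one agent in common. Its *angle* $\theta_\tau$ is the angle at that agent, and its *lag* is $s_\tau:=|\ell_e-\ell_{e'}|$. Two hinges *meet* if their triples of agents intersect.

**Definition 10** (Generic shape)**.** The set $\mathcal G\subset\Sigma$ consists of the shapes such that:

- (g1) any $d+1$ agents are affinely independent, and no hinge has a right angle;
- (g2) $\sum_ek_e\ell_e\ne0$ for every nonzero integer vector $(k_e)$ that involves at most six agents and has $\sum_e k_e=0$, $\sum_e|k_e|\le6$;
- (g3) $\nabla(\ell_e+\ell_{e'})\cdot\nabla(\ell_{\tilde e}-\ell_{\tilde e'})\ne0$ whenever the hinges $\{e,e'\}$ and $\{\tilde e,\tilde e'\}$ meet.

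The Appendix shows that $\mathcal G$ is open and has full measure. By (g2), the distances of a generic shape are distinct, and its lags are positive and distinct. Together with (g1), this shows that the symmetries act freely on $\mathcal G$, so the quotient $\mathcal M$ is a manifold.

A field on $\mathcal G$ is *horizontal* if it is orthogonal to the infinitesimal rotations. Each smooth field on $\mathcal M$ has a unique equivariant horizontal lift.

**Proposition 3.** *Every smooth equivariant horizontal field on $\mathcal G$ is realizable.*

*Proof.* Let $\mathfrak L$ be the Lie algebra of Lemma 1 on $\mathcal G$. We regard vector fields as derivations. All families indexed by hinges are assumed smooth and compatible with the symmetries.

*Step 1 (Removing the sign constraint).* In (8), the terms with $e=e'$ sum to a radial vector, and those with disjoint pairs vanish. Since $c$ is even, (8) equals
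$$\sum_\tau\big[c''(s_\tau)D_\tau+c'(s_\tau)A_\tau\big],$$
where, with $e$ the longer pair of $\tau$,
$$D_\tau:=\frac{r_er_{e'}\cos\theta_\tau}{n^2}\,\Pi\nabla(\ell_e+\ell_{e'}),\qquad A_\tau:=\frac1{n^2}\Pi(L_eL_{e'}-L_{e'}L_e)q.$$

The function $c$ is an autocorrelation, so it is not arbitrary. To free it, we add a narrow reference pulse, as is done in holography [14]. Given $\beta\in C_c^\infty(]0,\infty[)$, take $v=\lambda m_w+\beta/\lambda$, where $m_w$ is a mollifier supported in $]-w,w[$. For $z>2w$,
$$c(z)=\int\beta(z+t)m_w(t)\,dt+\lambda^{-2}\int\beta(z+t)\beta(t)\,dt.$$
As $w\to0$ and $\lambda\to\infty$, this tends to $\beta$ in $C^2$ on compact subsets of $]0,\infty[$. Since $\beta$ can have either sign, Lemma 1 gives
$$W(b):=\sum_\tau\big[b'(s_\tau)D_\tau+b(s_\tau)A_\tau\big]\in\mathfrak L\qquad\text{for all }b\in C^\infty(]0,\infty[).$$

*Step 2 (Isolating single hinges).* For a family of fields $P=(P_\tau)$, write $P[b]:=\sum_\tau b(s_\tau)P_\tau$. Call $P$ *available* if $P[b]\in\mathfrak L$ for all smooth $b$. We will use the following rule. If
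$$\sum_{\tau,\upsilon}\ \sum_{k+l\le m}b_1^{(k)}(s_\tau)\,b_2^{(l)}(s_\upsilon)\,P^{kl}_{\tau\upsilon}\in\mathfrak L\qquad\text{for all }b_1,b_2, \tag{9}$$
then the family $\sum_{k+l=m}(-1)^kP^{kl}_{\tau\tau}$ is available.

To prove the rule, recall that sums of products $b_1(s)b_2(s')$ are dense among the smooth functions of $(s,s')$. So in (9) we may replace the product by
$$b(s)(s'-s)^m\chi\big((s'-s)/w\big),$$
where $\chi$ is a cutoff equal to $1$ near $0$. On a compact subset of $\mathcal G$, the terms with $\tau\ne\upsilon$ vanish for small $w$, because the lags are distinct. On the diagonal, the derivative of order $(k,l)$ is $(-1)^km!\,b(s)$ if $k+l=m$, and zero if $k+l<m$. Letting $w\to0$ proves the rule.

*Step 3 (An algebra of coefficients).* Since $\|\nabla\ell_e\|^2=2/r_e^2$, we have
$$D_\tau s_\tau=-4n^{-2}\cos\theta_\tau\sinh s_\tau\ne0.$$
Define
$$Z_\tau:=\frac{D_\tau}{D_\tau s_\tau},\qquad p_\tau:=(D_\tau s_\tau)^2=16n^{-4}\cos^2\theta_\tau\sinh^2s_\tau,$$
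so that $Z_\tau s_\tau=1$. Let $\mathcal A$ be the vector space of families of functions $\alpha=(\alpha_\tau)$ such that $(\alpha_\tau Z_\tau)$ is available. It is closed under multiplication by $b(s_\tau)$. We apply the rule three times.

- For $[W(b_1),W(b_2)]$, with $m=3$, the top diagonal terms are $(b_1'b_2''-b_1''b_2')\,pZ$. Hence $p\in\mathcal A$.
- Let $\alpha,\tilde\alpha\in\mathcal A$. For the bracket of $(\alpha Z)[b_1]$ and $(\tilde\alpha Z)[b_2]$, with $m=1$, they are $(b_1b_2'-b_1'b_2)\,\alpha\tilde\alpha Z$. Hence $\mathcal A$ is an algebra.
- Let $Y\in\mathfrak L$. For $\big[(pZ)[b_1],[Y,(pZ)[b_2]]\big]$, with $m=2$, they are $(b_1b_2''-b_1'b_2')\,p^2(Ys)Z$. Hence $(p_\tau^2\,Ys_\tau)\in\mathcal A$.

Taking $Y=(\alpha Z)[b]$ in the last item gives
$$\Big(p_\tau^2\sum_\upsilon b(s_\upsilon)\,\alpha_\upsilon\,Z_\upsilon s_\tau\Big)_\tau\in\mathcal A\qquad\text{for all }\alpha\in\mathcal A\text{ and all }b. \tag{10}$$

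*Step 4 (The algebra separates points).* Write $(q,\tau)\sim(q',\tau')$ if $\alpha_\tau(q)=\alpha_{\tau'}(q')$ for all $\alpha\in\mathcal A$. We show that the two marked shapes are then related by a symmetry.

Equivalent marked shapes have the same $p$ and the same lag. By (g1) and (g3), $Z_\upsilon s_\tau\ne0$ exactly when $\upsilon$ meets $\tau$. Take such a $\upsilon$. In (10), choose $b$ equal to $1$ at $s_\upsilon(q)$ and to $0$ at every other value taken by a lag of $q$ or $q'$.

With $\alpha=p$, we find that $q'$ has a hinge $\upsilon'$ with the same lag as $\upsilon$, and that $\upsilon'$ meets $\tau'$. Replacing $p$ by $p\alpha$ and dividing the two identities, we get $(q,\upsilon)\sim(q',\upsilon')$.

Any two hinges are joined by a chain of meeting hinges, and the roles of $q$ and $q'$ can be exchanged. So $\upsilon\mapsto\upsilon'$ is a bijection that preserves meeting in both directions, the lags, and $p$. In particular, $q$ and $q'$ have the same number $n$ of agents, and corresponding hinges have the same $\sin\theta$.

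Two hinges have the same triple of agents exactly when they meet the same hinges. The bijection therefore induces an automorphism of the Kneser graph, whose vertices are the triples and whose edges join disjoint triples. For $n\ge7$, every such automorphism comes from a permutation of the agents [16, Sec. 7.8]. After relabeling $q'$, each hinge thus has the same triple as its image.

Now take four agents $i,j,k,l$. At $q$, the lags of the hinges $\{ij,ik\}$, $\{ik,il\}$, $\{il,ij\}$ have a vanishing signed sum. So do the lags of their images at $q'$. By (g2), all coefficients of this relation must cancel. The pair $jk$ lies in only one of the three triples, so it cannot belong to the image of $\{ij,ik\}$. That image is therefore $\{ij,ik\}$ itself.

Hence the bijection is the identity. By the law of sines, all ratios $r_{ij}/r_{ik}$ agree at $q$ and $q'$. As both have unit norm, they are congruent.

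*Step 5 (Density).* The algebra $\mathcal A$ separates marked shapes modulo symmetries, and contains the positive element $p$. By the Stone–Weierstrass theorem and Lemma 1, $\sum_\tau\alpha_\tau Z_\tau\in\mathfrak L$ for every smooth family $\alpha$.

The three fields $Z_\tau$ of a triangle span the projections $\Pi\nabla\ell_e$ of its sides. The complete framework on affinely spanning points is infinitesimally rigid, so the $Z_\tau$ span the horizontal space. Every horizontal field is thus of the form $\sum_\tau\alpha_\tau Z_\tau$. The coefficients of minimal norm are smooth and compatible with the symmetries. ∎

### D. Proof of Proposition 2

We call *chambers* the preimages in $\mathcal G$ of the connected components of $\mathcal M$. Two chambers are *adjacent* if an integral curve of $V$ passes from one to the other through a single nongeneric point. The following lemma is proved in the Appendix.

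**Lemma 3.** *For each $n\ge n_0$, there are finitely many chambers, and any two are joined by a chain of adjacent ones.*

*Step 1 (Reaching every chamber).* Divide finitely many sizes into *old* and *new* ones. For each new $n$, let $U_n\subset\Sigma_n$ be nonempty, open and invariant. Let $K\subset\mathcal G$ be a compact set of shapes of old sizes, and let $\eta>0$. We claim that there is a block $g$, $\eta$-idle on $K$, such that $U:=\Phi_g^{-1}(\bigcup_nU_n)$ meets every chamber of every new size.

Start from the constant block, for which $U$ meets at least one chamber of each new size. If some chamber is missed, Lemma 3 gives adjacent chambers $C$ and $C'$, of which $U$ meets only $C$. Choose $q_A\in U\cap A$ in every chamber $A$ that is met.

There are arbitrarily small $t$ and points $q'\in C'$ such that $e^{tV}q'\in C$ and $e^{-tV}q_A\in A$ for all these $A$. By perturbing $q'$, we may assume that $e^{tV}q'$ and $q_C$ are distinct in $\mathcal M$. Since $\mathcal M$ has dimension at least two, there is a compactly supported field $Y$ on $\mathcal M$ that

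- vanishes at $q_C$ and outside $C$, and
- has a time-one flow carrying $e^{tV}q'$ into $U$.

Then $e^Y\circ e^{tV}$ maps $q'$ and all the points $e^{-tV}q_A$ into $U$. By Lemma 2 and Proposition 3, we can approximate both factors by blocks, and we put these before $g$. The new set $U$ meets all the previous chambers, and $C'$ as well.

The number of repetitions is at most the number of chambers. Each is as idle as we wish near $K$, because $t$ is small and $Y$ vanishes there. This proves the claim.

*Step 2 (Focusing within the chambers).* Choose one point in each component of $\mathcal M$ of size $n$, and call these points *sinks*. Give each component a complete Riemannian metric. The complement of the cut locus of the sink is open and has full measure. The exponential map identifies it with a star-shaped open subset of the tangent space [17, Ch. 10].

Let $\Omega_n\subset\Sigma_n$ be the preimage of these sets, and let $Y_n$ be the lift of the radial field $\xi\mapsto-\xi$. We exhaust $\Omega_n$ by compact invariant sets
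$$K_{n,0}\subset K_{n,1}\subset\cdots,$$
each star-shaped in these coordinates and contained in the interior of the next, with $K_{n,0}$ a neighborhood of the sinks.

These sets are forward invariant under $Y_n$. In finite time, the flow carries each of them into any given neighborhood of the sinks. After multiplying $Y_n$ by a cutoff, Proposition 3 realizes this flow on any $K_{n,j}$, simultaneously for finitely many $n$.

*Step 3 (Stacking the blocks).* Let $I_0=\emptyset$, and let $I_1\subset I_2\subset\cdots$ be finite sets with union $I$. In case 1, take $I_1=I$. Starting from $f^{(0)}=f_*$, we construct variants $f^{(k)}$ and heights $a_k\downarrow0$ such that:

- (p1) for $n\in I_k$, the set $K_{n,k}$ is a gate of $f^{(k)}$ of height $a_k$;
- (p2) for $n\in I_{k+1}\setminus I_k$, the law $f^{(k)}$ has an open gate $U_n$ of height $a_k$.

The sinks, and hence the sets $K_{n,j}$, are chosen when the size $n$ first appears.

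Suppose $f^{(k)}$ is given. The sizes in $I_k$ are old, and the remaining ones in $I_{k+1}$ are new. Choose $\eta>0$ such that, for each old $n$, the closed $2\eta$-neighborhood of $K_{n,k-1}$ lies in $K_{n,k}$.

Let $g_2$ be the block from Step 1, $\eta$-idle on the old sets $K_{n,k}$. For each new $n$, choose the sinks in $\Phi_{g_2}^{-1}(U_n)$. Let $g_1$ realize the fields $Y_n$ on the sets $K_{n,k+1}$, $n\in I_{k+1}$, for a long time and with high accuracy. The concatenation $g$ of $g_1$ and $g_2$ then has three properties:

1. $\Phi_g(K_{n,k+1})\subset U_n$ for new $n$;
2. $\Phi_g(K_{n,k+1})\subset K_{n,k}$ for old $n$;
3. for old $n$, a solution with shape in $K_{n,k-1}$ at some instant keeps its shape in $K_{n,k}$ afterwards.

Let $S$ bound the spread of all solutions of (7) that have their shape in one of the sets $K_{n,k+1}$ at some instant. Translate $g$ so that its window lies strictly below $\log a_k-S$. Scale $g$ so that $zg(\log z)=f^{(k)}(z)$ at $z=a_k$. Define $f^{(k+1)}$ as $zg(\log z)$ for $z\le a_k$, and as $f^{(k)}$ beyond.

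Any of these solutions has crossed the window by the time its diameter reaches $a_k$, and until then all its distances increase. If its shape at that time lies in a gate of $f^{(k)}$, it never returns to the window and is successful.

Properties 1 and 2 therefore give (p1) for $k+1$, once $a_{k+1}\le a_k/2$ is small enough. By the hypothesis of the proposition, we can also arrange (p2). Property 3 gives, in addition:

- (p3) for $n\in I_k$, every solution for $f^{(k+1)}$ that starts with shape in $K_{n,k-1}$ and diameter at most $a_k$ is successful, and never has a distance smaller than its smallest initial one.

*Step 4 (Passing to the limit).* Each interval $[z,\infty[$ with $z>0$ is modified only finitely many times. So $f^{(k)}$ converges to a variant $f$ of $f_*$.

Fix $n\in I$ and $q\in\Omega_n$. For small $\delta$, the diameter of $\delta q$ lies in $]a_{k+1},a_k]$ for some $k$ so large that $n\in I_k$ and $q\in K_{n,k-1}$. By our placement of the windows, all modifications after $f^{(k+1)}$ occur strictly below the smallest distance of $\delta q$. By (p3), the solutions from $\delta q$ never encounter them, and are successful. ∎

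## VI. Conclusions

We proved that time-invariant virtual forces with nearest-neighbor range can unfold a tight random cluster of at least $\max\{7,d+2\}$ identical agents into a prescribed pattern. For finitely many swarm sizes, a bounded attraction/repulsion law gives exact convergence to rigid lattice configurations, which turns the local result of [1] into a result on self-assembly. For all sizes together, one unbounded repulsive law produces connected packings, including triangular, square and honeycomb patches, to any prescribed positive tolerance.

The construction gives no bound on the radius of the initial cluster or on the complexity of the interaction function, and we have not studied noise. We also do not know whether one bounded law can give exact convergence for all sizes.

## Appendix

*The generic set.* We show that each condition in Definition 10 excludes the zero set of a nonzero polynomial. Each of these polynomials is homogeneous, is invariant under translations, and depends on at most $\max\{6,d+1\}\le n-1$ agents. Only the fact that they are nonzero needs proof.

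This is clear for (g1). For (g2), the sum becomes unbounded when one pair with $k_e\ne0$ collides.

For (g3), call the expression $\Psi$. The product $\nabla\ell_a\cdot\nabla\ell_b$ equals $2/r_a^2$ if $a=b$, equals $\cos\theta/(r_ar_b)$ if the pairs form a hinge of angle $\theta$, and is zero otherwise. If the two hinges share a pair $a$, then $r_a^2\Psi\to\pm2$ as $r_a\to0$.

Otherwise, one hinge contains a pair $a=\{i,j\}$ and the other a pair $b=\{i,k\}$. The pair $\{j,k\}$ is missing from at least one of them. Exchanging roles if necessary, assume it is missing from the hinge containing $b$. Let $x_j\to x_i$ along a fixed direction. Then $r_a\Psi$ tends to the component, along that direction, of
$$\pm\frac{x_i-x_k}{\|x_i-x_k\|^2}$$
plus at most one similar term in which $k$ is replaced by a different agent. This limit is not identically zero.

*Proof of Lemma 3.* Let $\mathcal Z\subset\mathbb R^{dn}$ be the union of the zero sets above. We use two standard facts on real algebraic sets [18]. The complement of $\mathcal Z$ has finitely many components. Moreover, $\mathcal Z$ is a smooth hypersurface outside a closed semialgebraic subset of codimension at least two, which we may take to contain all collisions.

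Removing that subset does not disconnect $\mathbb R^{dn}$. So any two components are joined by a chain in which consecutive ones lie on the two sides of a smooth piece $\mathcal H$ of $\mathcal Z$. It remains to show that $V$ is transversal to $\mathcal H$ at some point.

After shrinking $\mathcal H$, one of our polynomials vanishes on all of it. This polynomial does not depend on some agent $l$. Hence $\mathcal H$ is locally invariant under displacements of $x_l$. Its normal $\nu=(\nu_i)$ therefore has $\nu_l=0$ and does not depend on $x_l$. As a function of $x_l$,
$$\nu\cdot\sum_e\ell_eL_ex=\text{const}+\sum_{i\ne l}\log\|x_i-x_l\|\;\nu_i\cdot(x_i-x_l).$$
The right-hand side is analytic on the connected set $\mathbb R^d\setminus\{x_i:i\ne l\}$. Its gradient is unbounded near any $x_i$ with $\nu_i\ne0$. So it cannot vanish on an open set.

Finally, $\mathcal Z$ is invariant under translations and dilations, so this transversality passes to the field $V$ on $\Sigma_n$. ∎
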